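# Dynamic group testing with fixed pools: what isolation alone can save

Claude

*Autonomous unpublished manuscript*

## Abstract

Daily pooled testing followed by isolation can stop an outbreak. The schemes of Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi form new pools every day and identify each case from a single round of results, so every round is subject to the entropy bound. How many pools are needed if they are chosen once and never changed, and a case may be found some days late?

Suppose that tests are noiseless and that each of $N$ people is infected independently with probability $p\to0$, where $k=Np\to\infty$. Let $T^*=(6/\pi^2)\,k\ln(1/p)$, about 42% of the entropy bound. Without spread or recovery, $(1+\epsilon)T^*$ fixed pools suffice to isolate exactly the infected people, with high probability and bounded mean delay. No design and no decoder can do this with $(1-\epsilon)T^*$ pools and mean delay $p^{-o(1)}$. Whatever the delay, asymptotically a quarter of the entropy bound is necessary.

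In the discrete-time SIR stochastic block model, $T^*$ fixed pools is the sharp threshold for keeping the number of people infected or isolated of order $k$. This holds when the daily transmission rate tends to zero but is at least $p^{o(1)}$, recovery is much slower than transmission, and the intra- and inter-community transmission probabilities have bounded ratio. An example shows that the last condition cannot be dropped.

## I. Introduction

A screening programme runs for many days, and it is limited by the number of tests that can be processed on each of them. Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi [1] studied such programmes in a discrete-time SIR stochastic block model. They observed that if every case is identified from the first round of tests it enters, then each day is a static group testing problem. From this they obtained order-optimal bounds on the daily number of tests, attained by redesigning the pools every day.

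That reduction does not use isolation to help with decoding. Yet isolating a person removes a sample from every pool that contained it, and may uncover the cases it was hiding. A laboratory that keeps the very same pools therefore learns something new each day. This raises a question: how far below the static bounds can isolation alone push the daily number of tests?

Our main conclusion is that a fixed pool is worth $\pi^2/(6\ln2)\approx2.37$ bits, compared with at most one bit for a pool tested once. We assume noiseless tests, prevalence $p\to0$, and a growing expected number $k$ of cases, and we write $T^*=(6/\pi^2)k\ln(1/p)$.

We first prove a lower bound for the problem without spread or recovery (Theorem 1 and Corollary 1). With $(1-\epsilon)T^*$ pools and mean delay $p^{-o(1)}$, the success probability of every design and decoder tends to zero. With no limit on the delay, a pool is still worth at most 4 bits.

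We then construct a matching design (Theorem 2). It has $(1+\epsilon)T^*$ pools and bounded mean delay, and it needs only the definite defectives decoder, which never isolates a healthy person. Both results allow non-identical priors whose logarithms have bounded ratio.

Finally, we turn to the epidemic model of [1]. For slow transmission (at daily rate at least $p^{o(1)}$) and much slower recovery, $T^*$ is the sharp threshold for containment under the bounded-ratio condition of [1] (Theorem 3). Without that condition, an arbitrarily small fraction of $T^*$ can suffice (Theorem 4).

Section II discusses related work and Section III sets up the problem. Section IV contains the results, Section V evaluates the constants, and Section VI concludes.

## II. Related Work

Later work on dynamic group testing treats Dorfman testing with quarantine [2] and limited daily capacity [3]. There, as in [1], pools are formed anew over time. To our knowledge, the optimal number of fixed pools under isolation has not been studied. In the conflict resolution scheme of Komlós and Greenberg [4], identified users also drop out, but the queries change with time and a lone user announces its identity.

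The closest result comes from write-once memories [5]. Read backwards in time, our pools are memory cells that only change from 0 to 1, and the people isolated on one day form one written message. Wolf, Wyner, Ziv and Körner [6] (see also [7]) found the sum-rate $\pi^2/(6\ln2)$ for independent messages when neither writer nor reader knows the previous state. The constant, and the idea of treating other writes as noise, are theirs.

Their result does not give our lower bound. Our decoder chooses whom to isolate first after seeing the outcomes, so the messages are dependent. Dependence cannot simply be ignored: a writer who knows the state can store $\log_2(L+1)$ bits per cell in $L$ writes [6]. We show that the freedom to choose the order gains nothing to first order when the mean delay is $p^{-o(1)}$.

For this we use wringing, which goes back to Dueck [8] and Ahlswede [9]. Lemma 1 gives a many-variable form of the rectangle inequality used by Kosut [10], and its proof follows the convex-envelope approach to hypercontractivity [11]. Conditioning on success to get a strong converse is as in [12]. The construction uses random draws as in [13], the decoder of [14], and a unique-neighbour argument familiar from expander codes [15].

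## III. Preliminaries and problem formulation

Entropies are in nats, $h$ is the binary entropy function, and "w.h.p." means with probability tending to 1 as $N\to\infty$. Put $g(s)=-\ln(1-e^{-s})$. Expanding the logarithms in power series gives
$$\zeta:=\frac{\pi^2}{6}=\int_0^1\frac{h(x)}{x}\,dx=\int_0^\infty g(s)\,ds .$$

### A. Preliminary: results from static group testing

A *design* $G$ consists of pools $P_1,\dots,P_T\subseteq[N]$. For $S\subseteq[N]$, the outcome $G(S)\in\{0,1\}^T$ records which pools meet $S$. The infected set $D$ contains each person $i$ independently with probability $p_i\in(0,1)$. Write
$$w_i=\ln\frac1{p_i},\qquad w(S)=\sum_{i\in S}w_i,\qquad k=\sum_ip_i,\qquad W=\sum_ip_iw_i,\qquad T^*=\frac W\zeta .$$

**Definition 1 (Regular priors).** The priors are *regular* if $k\to\infty$, $p_{\max}\to0$ and $w_{\max}=O(w_{\min})$.

For regular priors we have $W\sim\sum_ih(p_i)$, $k=o(W)$ and $kw_{\max}=O(W)$. By Chebyshev's inequality, $|D|\sim k$ and $w(D)\sim W$ w.h.p.

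The following bounds concern recovery of $D$ from one round. We use them only for comparison.

- For regular priors, the entropy bound requires $(1-o(1))W/\ln2$ tests [16].
- If all $p_i\le1/2$, then $\Omega(\min\{N,Np_{\min}\log N\})$ tests are needed [1, Theorem 2].
- For identical priors $p\le1/2$ with $k\to\infty$, the sharp threshold is $\min\{N,\max\{k\log_2(N/k),\,k\log_2k/\ln2\}\}$ [17], [18].

The *definite defectives* (DD) decoder [14] rules out every member of a negative pool. It then declares infected each person who is the only member of some positive pool not ruled out. Applied to $G(S)$, it always returns a subset of $S$.

### B. Discrete-time SIR stochastic block model

In the model of [1], the population is divided into communities of size $C$, and the set $D$ of initial cases has identical priors $p$. Let $I_j$ be the set of people who are infected and not isolated when the tests of day $j$ are taken, so that $I_1=D$.

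After these tests, each member of $I_j$ infects each susceptible, non-isolated person independently. The probability is $q_1$ within a community and $q_2\le q_1$ between communities. Each member of $I_j$ then recovers with probability $r$. We call $b=Nq_2$ the daily transmission rate.

We realize the process by Sellke's construction [19]. Give each person an independent threshold $Q_i\sim\mathrm{Exp}(1)$ and an independent geometric infectious period. Each day, each member of $I_j$ adds $\lambda_1=-\ln(1-q_1)$ or $\lambda_2=-\ln(1-q_2)$, as appropriate, to the *exposure* of each susceptible, non-isolated person. Person $i$ is infected when the accumulated exposure reaches $Q_i$. By memorylessness this gives the correct law. Note that $q_a\le\lambda_a\le2q_a$ when $q_a\le1/2$.

### C. The fixed-pool problem formulation

One design $G$ is chosen before day 1, and isolated people give no samples. A *rule* sees $G(I_1),\dots,G(I_j)$ and chooses a set $B_j$ of people not yet isolated. They are isolated permanently before the tests of day $j+1$. The *DD rule* isolates the output of DD on $G(I_j)$. Designs and rules may use randomness independent of the epidemic.

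We first study the case *without spread*, by which we mean $q_1=q_2=r=0$. Here we allow non-identical priors.

**Definition 2 (Clearing).** A rule *clears* $D$ if the set of people it ever isolates is exactly $D$. Its *delay* is $\sum_j|I_j|/|D|$, the mean number of rounds that a case spends in the pools.

With spread, we measure performance by $Z$, the number of people who are ever infected or isolated. Even testing everyone individually every day gives $Z\ge|D|$.

## IV. Main results

The section is ordered as follows.

- First, we bound the success probability of every fixed design without spread (Theorem 1). Two lemmas prepare for this. One makes the daily batches of isolated people nearly independent, and the other bounds the information in one pool.
- Second, we construct a design on which the DD rule meets the bound (Theorem 2).
- Finally, we carry both results over to the epidemic (Theorem 3) and show that the condition on $q_1/q_2$ is needed (Theorem 4).

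### A. Lower bounds without spread

For a finite-valued random vector $\mathbf A=(A_1,\dots,A_m)$, let $\mathrm{TC}(\mathbf A)=\sum_jH(A_j)-H(\mathbf A)\ge0$.

**Lemma 1 (Wringing).** *For every $\gamma>0$ there is a finite-valued $U$, jointly distributed with $\mathbf A$, such that $I(\mathbf A;U)\le\mathrm{TC}(\mathbf A)/\gamma$ and*
$$\mathbb P(A_j\in E_j\text{ for all }j\mid U=u)^{1+\gamma}\le\prod_j\mathbb P(A_j\in E_j\mid U=u)$$
*for every value $u$ and all sets $E_1,\dots,E_m$.*

The proof is in Appendix A. In the next lemma, $X_j$ indicates that the $j$th batch meets a given pool, and $Y_j$ is the outcome of that pool just before the batch leaves.

**Lemma 2 (One pool).** *Let $X_1,\dots,X_m$ be $\{0,1\}$-valued, let $Y_j=\max_{l\ge j}X_l$, and let $\gamma>0$. If $\mathbb P(Y_j=0)^{1+\gamma}\le\prod_{l\ge j}\mathbb P(X_l=0)$ for all $j$, then*
$$H(Y_1)+\sum_{j=1}^{m-1}H(Y_{j+1}\mid Y_j,X_j)\le(1+\gamma)\zeta .$$

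The proof is in Appendix B. We can now prove the main lower bound, which holds for every $N$.

**Theorem 1.** *Consider any priors, any design with $T\ge1$ pools and any rule, without spread. Let $K\ge1$ be an integer, $L\in[1,\infty]$ and $w_0\ge\zeta T$. Let $\delta$ be the probability that $|D|\le K$, $w(D)\ge w_0$, and the rule clears $D$ with delay at most $L$. Then*

*(a)* $\ \delta\le e^k\,(1+\min\{L,K\})^{2K}\exp\!\big(-(\sqrt{w_0}-\sqrt{\zeta T})^2\big)$;

*(b)* $\ \delta\le e^k\,4^T\,e^{-w_0/2}$.

*Proof.* We may assume that the design and rule are deterministic and that $\delta>0$. All entropies and expectations below are conditional on the event defining $\delta$. Put $\omega=\mathbb E\,w(D)\ge w_0$. A set $S$ has conditional probability at most $e^{-w(S)}/\delta$, so
$$H(D)\ge\omega-\ln(1/\delta).\tag{1}$$
For $x>0$ we have $\sum_Se^{-w(S)}x^{-|S|}=\prod_i(1+p_i/x)\le e^{k/x}$. By Gibbs' inequality, every random set $A\subseteq[N]$ therefore satisfies
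$$H(A)\le\mathbb E\,w(A)+\mathbb E|A|\ln x+k/x.\tag{2}$$

(a) List the nonempty sets among $B_1,B_2,\dots$ in order, and pad the list with empty sets to obtain $\mathbf A=(A_1,\dots,A_K)$. Then $\mathbf A$ and $D$ determine each other. Put $Y_j=G(A_j\cup\dots\cup A_K)$.

The set $A_j$ is a function of $Y_1,\dots,Y_j$. Indeed, feed $Y_1$ to the rule every day until it isolates someone, then feed it $Y_2$, and so on. If it never isolates anyone again, the remaining sets are empty.

Apply (2) to $A_j$ with $x=j(j+1)$ and sum over $j$. The mean batch index of a member of $D$ is at most $\min\{L,K\}$. By concavity of the logarithm,
$$\sum_jH(A_j)\le\omega+2K\ln(1+\min\{L,K\})+k .$$
Together with (1), this gives
$$\mathrm{TC}(\mathbf A)\le\Lambda:=2K\ln(1+\min\{L,K\})+k+\ln(1/\delta).$$

Fix $\gamma>0$ and take $U$ from Lemma 1. Let $X_{j,t}$ indicate that $A_j$ meets $P_t$, and let $Y_{j,t}$ be the $t$th entry of $Y_j$. Since $A_j$ is a function of $Y_1,\dots,Y_j$, the chain rule and subadditivity give
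$$H(\mathbf A\mid U)\le H(Y_1,\dots,Y_K\mid U)\le\sum_{t=1}^T\Big[H(Y_{1,t}\mid U)+\sum_{j<K}H(Y_{j+1,t}\mid Y_{j,t},X_{j,t},U)\Big].$$
The event $Y_{j,t}=0$ says that each of $A_j,\dots,A_K$ misses $P_t$. By Lemma 1, the hypothesis of Lemma 2 thus holds for every pool, given any value of $U$. Hence $H(\mathbf A\mid U)\le(1+\gamma)\zeta T$. Using (1) again,
$$w_0\le\ln(1/\delta)+I(\mathbf A;U)+H(\mathbf A\mid U)\le(1+1/\gamma)\Lambda+(1+\gamma)\zeta T .$$
Minimizing over $\gamma$ gives $\sqrt{w_0}\le\sqrt\Lambda+\sqrt{\zeta T}$, which rearranges to (a).

(b) Order $D$ by day of isolation, breaking ties by label. Let $D'$ keep each member of $D$ independently with probability $1/2$. Let $n_t$ count the members of $D\cap P_t$ that come after the last member of $D'\cap P_t$, or all of $D\cap P_t$ if $D'\cap P_t$ is empty. Then $\mathbb E\,n_t\le\sum_{l\ge1}2^{-l}=1$. Gibbs' inequality with the law $2^{-(n+1)}$, $n\ge0$, gives $H(n_t)\le2\ln2$.

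We claim that $D'$ and $n_1,\dots,n_T$ determine $D$. Suppose that the people isolated before day $j$ are known, in order. Pool $t$ is negative on day $j$ exactly when all of $D'\cap P_t$ has been isolated and $n_t$ further members of $P_t$ have followed. So we can compute $G(I_j)$, and from it $B_j$. The claim follows by induction.

By (2) with $x=1$, $H(D')\le\omega/2+k$. Therefore $H(D)\le\omega/2+k+2T\ln2$, and (1) gives (b). ∎

**Corollary 1.** *Let the priors be regular, fix $\epsilon\in(0,1)$, and suppose there is no spread. The probability of clearing $D$ with delay at most $L$ tends to zero in each of the following cases:*

*(i) $T\le(1-\epsilon)T^*$ and $\ln\min\{L,k\}=o(\ln(1/p_{\max}))$;*

*(ii) $T\le(1-\epsilon)W/(4\ln2)$, with $L$ arbitrary.*

*Proof.* Take $K=\lceil2k\rceil$ and $w_0=(1-\epsilon/2)W$, so that $|D|\le K$ and $w(D)\ge w_0$ w.h.p. In case (i), the factors before the exponential in Theorem 1(a) are $e^{o(W)}$, while
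$$(\sqrt{w_0}-\sqrt{\zeta T})^2\ge\epsilon^2W/16.\tag{3}$$
In case (ii), Theorem 1(b) gives $\delta\le e^{k-\epsilon W/4}$. ∎

For identical priors with $k=N^{o(1)}$, case (i) places no restriction on the delay.

### B. Performance of the DD rule with fixed pools

The design deliberately overloads its pools, so that almost all of them are positive on day 1. People are divided into levels. Those at the top level join so many pools that the few negative outcomes suffice to decode them. Isolating the cases among them turns more pools negative, which lets the next level be decoded.

**Theorem 2.** *Let the priors be regular and fix $\epsilon\in(0,1)$. There are a constant $c>0$ and, for large $N$, a random design with at most $(1+\epsilon)T^*$ pools that has the following property. For every fixed $F\subseteq[N]$ with $|F|\le2k$ and $w(F)\le(1+\epsilon/4)W$, w.h.p. (uniformly in $F$),*
$$\text{DD applied to }G(S)\text{ returns at least }c|S|\text{ people, for every }S\subseteq F.\tag{4}$$
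*In particular, without spread, the DD rule w.h.p. clears $D$ with delay at most $1/c$ and finishes in $O(\log k)$ days. The constant $c$ depends only on $\epsilon$ and the bound on $w_{\max}/w_{\min}$.*

*Proof.* **The design.** For $\sigma>0$ and an integer $J$, put $g_j=g((j+2)\sigma)$ and $\Gamma=g_1+\dots+g_J$. Since $g$ decreases, $\sigma\Gamma\ge\int_{3\sigma}^{(J+3)\sigma}g$. We can thus fix $\sigma$ and $J$ with $\sigma\Gamma\ge\zeta/(1+\epsilon/8)$.

Let $T_0=\lceil(1+\epsilon/2)T^*\rceil$. As $kw_{\max}=O(T_0)$, there is a constant $\alpha\in(0,1/J]$ with
$$2k\,J\alpha\,\lceil w_{\max}/g_J\rceil\le\sigma T_0.\tag{5}$$
Put $\Delta=\lceil32/\alpha\rceil$ and $c=\alpha/2$.

There are $T_0$ *main* pools, and each level $j\in[J]$ has its own $\Delta\lceil2^{17}k\rceil$ *auxiliary* pools. The total is $T_0+O(k)\le(1+\epsilon)T^*$. Each person is independently given level $j$ with probability $g_j/\Gamma$, and $V_j$ denotes the set of people at level $j$. A person $i\in V_j$ makes $d_i=\lceil w_i/g_j\rceil$ draws among the main pools and $\Delta$ draws among the auxiliary pools of level $j$, and joins the pools drawn. All draws are uniform and independent.

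**Step 1: levels.** Write $d(S)=\sum_{i\in S}d_i$. The variable $d(F\cap V_j)$ has mean at most $w(F)/\Gamma+2k$ and variance $O(kw_{\max}^2)=o(W^2)$. Since $(1+\epsilon/4)(1+\epsilon/8)<1+\epsilon/2$, w.h.p. $d(F\cap V_j)\le\sigma T_0$ for every $j$. Fix levels for which this holds.

For nonempty $S\subseteq F$, let $j=j(S)$ be the highest level with $|S\cap V_j|\ge\alpha|S|$. It exists because $\alpha\le1/J$. By (5), the members of $S$ above level $j$ make at most $\sigma T_0$ main draws. Hence $d(S)\le(j+1)\sigma T_0$.

**Step 2: main pools.** Fix $S$, and call a pool positive if it meets $S$. The expected fraction of positive main pools is at most $1-e^{-(j+1)\sigma}+o(1)$. By McDiarmid's inequality, this fraction exceeds $1-e^{-(j+2)\sigma}=e^{-g_j}$ with probability $e^{-\Omega(T_0)}$.

Call $i\in V_j\setminus S$ a *suspect* if all its main pools are positive. Condition on draws of $S$ for which the positive fraction is at most $e^{-g_j}$. Each $i\in V_j\setminus S$ is then a suspect independently, with probability at most $e^{-g_jd_i}\le p_i$. By the Chernoff bound, there are more than $12k$ suspects with probability at most $(e/12)^{12k}$.

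There are at most $4^k$ sets $S$, and $k=o(T_0)$. So w.h.p. every $S$ has at most $12k$ suspects. Fix main draws for which this holds.

**Step 3: auxiliary pools.** Fix $S$, and put $S'=S\cap V_j$, $s=|S'|$ and $x=s/(2^{17}k)\le2^{-16}$. At most a fraction $x$ of the auxiliary pools of level $j$ are positive. We bound the probabilities of two bad events.

- At least $\Delta s/8$ of the $\Delta s$ auxiliary draws of $S'$ land on a pool that $S'$ has already drawn. Exposing the draws one at a time, this has probability at most $2^{\Delta s}x^{\Delta s/8}\le x^{\Delta s/16}$.
- At least $l=\lceil s/8\rceil$ suspects have only positive auxiliary pools. This has probability at most $(12ek/l)^lx^{\Delta l}\le x^{(\Delta-1)l}\le x^{\Delta s/16}$.

Suppose neither event occurs. Then at least $3\Delta s/4$ auxiliary pools are drawn exactly once by $S'$. The suspects that are not ruled out occupy at most $\Delta s/8$ of them. Each of the remaining pools certifies a member of $S'$, so DD returns at least $5s/8\ge c|S|$ people.

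If $|S|=n$, then $\Delta s/16\ge2n$ and $x\le n/(2^{17}k)$. The probability that a bad event occurs for some $S$ is therefore at most
$$\sum_{1\le n\le2k}\Big(\frac{2ek}{n}\Big)^n\,2\Big(\frac n{2^{17}k}\Big)^{2n}\le2\sum_{1\le n\le2k}\Big(\frac n{4k}\Big)^n=O(1/k).$$
This proves (4). For the statement about clearing, take $F=D$, which is independent of the design. Then $|I_{j+1}|\le(1-c)|I_j|$ on every day $j$. ∎

### C. Dynamic testing: allowing the disease to spread

Two features of these results let us pass to the epidemic. Property (4) holds for all subsets of $F$ at once, so the infected set may depend on the design. The bound in Theorem 1(a) is exponentially small, so we can take a union bound over the histories of the secondary cases.

**Theorem 3.** *Consider the discrete-time SIR stochastic block model with any community size. Suppose that $p\to0$, $k=Np\to\infty$, $b=Nq_2\le1$, and $q_2\le q_1\le\eta q_2$ for a constant $\eta$. Fix $\epsilon\in(0,1)$.*

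*(i) There is $b_0=b_0(\epsilon,\eta)>0$ such that, if $b\le b_0$, some fixed design with at most $(1+\epsilon)T^*$ pools gives $Z\le(1+\epsilon)k$ w.h.p. under the DD rule. This holds for every $r$.*

*(ii) Suppose that $\ln(1/b)=o(\ln(1/p))$ and $r=o(b)$. For every fixed design with at most $(1-\epsilon)T^*$ pools and every rule, $Z/k\to\infty$ in probability.*

*Thus $T^*$ is a sharp threshold when $b\to0$ and the conditions in (ii) hold.*

*Proof.* (i) Use the design and the constant $c$ of Theorem 2, and let $b_0=c\epsilon/(32\eta)$. The set $F=D\cup\{i:Q_i\le\epsilon p/8\}$ is independent of the design. W.h.p., $|F|\le(1+\epsilon/4)k$ and (4) holds.

Suppose that $I_1,\dots,I_j\subseteq F$. After each day $l\le j$, at least $c|I_l|$ new members of $F$ are isolated. Hence $\sum_{l\le j}|I_l|\le2k/c$, and no exposure exceeds
$$2q_1\cdot2k/c\le4\eta bp/c\le\epsilon p/8 .$$
Everyone infected on day $j$ therefore lies in $F$. By induction the epidemic never leaves $F$. DD isolates only people who have been infected, so $Z\le|F|$.

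(ii) Fix $M\ge1$. We show that $\mathbb P(Z\le Mk)\to0$, and we may take the design and rule to be deterministic. Put
$$a=\epsilon^2/32,\qquad L=\lceil2M/(ab)\rceil,\qquad\mathcal E=\{i:Q_i\le\lambda_1LMk\}.$$
Then $\ln(L+1)=o(\ln(1/p))$, $rL\to0$, and $\mathbb E|\mathcal E|\le2\eta bLMk=O(k)$. Let $R$ be the set of initial cases with infectious period at most $L$. W.h.p. all of the following hold:

- $|\mathcal E|=O(k)$ and $|R|=o(k)$;
- $|D|\le2k$ and $w(D)\ge w_0:=(1-\epsilon/2)W$;
- more than $Mk$ people have $Q_i\le2Mp$.

Assume these, and assume $Z\le Mk$. Then $|I_j|\le Mk$ on every day, so $I_j\subseteq D\cup\mathcal E$ for $j\le L$.

We also have $|D\cap I_L|<ak$. Otherwise $|I_j|\ge ak$ for all $j\le L$, and anyone never infected or isolated would receive exposure at least $q_2akL\ge2Mp$. This would force $Z>Mk$.

So $D_0=R\cup(D\cap I_L)$ has at most $(a+o(1))k$ members. Every member of $D\setminus D_0$ stays infected until isolated, and is isolated before day $L$. Record the following *advice*:

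1. the set $D_0$;
2. for each member of $D_0\cup\mathcal E$, the interval of days $j\le L$ on which it belongs to $I_j$;
3. for each of the at most $Mk$ people isolated, in order of isolation with ties broken by label, a bit saying whether that person lies in $D\setminus D_0$.

Given $\mathcal E$, the number of possible advice strings is at most
$$e^{(a+o(1))W}\cdot(L+1)^{O(k)}\cdot2^{O(k)}=e^{(a+o(1))W}.$$

Each advice string defines a rule for the problem without spread, on the same design. The new rule isolates $D_0$ after day 1. On day $j+1$, for $j<L$, it takes the OR of the observed outcome with $G(I_j\cap(D_0\cup\mathcal E))$, which it computes from the advice. It passes the result to the original rule, and isolates those members of the returned set whose bit is 1. After day $L$ it does nothing.

With the correct advice, induction shows that the observed outcome on day $j+1$ is $G(I_j\cap(D\setminus D_0))$, so the original rule receives $G(I_j)$. The new rule therefore clears $D$ with delay at most $L$.

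The set $\mathcal E$ is independent of $D$. Condition on it, and apply Theorem 1(a) with $K=\lceil2k\rceil$ to each advice string. By (3) and a union bound,
$$\mathbb P(Z\le Mk)\le o(1)+\exp\big((a-\epsilon^2/16+o(1))W\big)\to0 .\qquad∎$$

The bound on $q_1/q_2$ ensures that secondary cases reveal little about the initial ones. Without it, a newly infected person can point to the case who infected them.

**Theorem 4.** *Let $C=2$, $r=0$, $p\to0$ and $k\to\infty$. Suppose that $q_1\to0$, $\ln(1/q_1)=o(\ln(1/p))$ and $b=o(q_1)$. For every $\epsilon>0$, some fixed design with at most $\epsilon T^*$ pools and some rule give $Z\le3k$ w.h.p.*

The proof is in Appendix C. With $b=q_1^2$, every hypothesis of Theorem 3(ii) holds except $q_1\le\eta q_2$, and its conclusion fails.

**Remark 1.** The proof of Theorem 3 uses only that every pairwise transmission probability lies between $q_2$ and $q_1$. It applies to any weighted contact graph with this property.

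**Remark 2.** We count tests per day. The total over all days still obeys the entropy bound. Our scheme also needs several rounds to find a case, so it does not contradict the one-round bound of [1].

**Remark 3.** Changing the pools, as in [1], is essential for larger savings. Let $k=N^\theta$ with $0<\theta<1$, with identical priors and no spread. For any fixed $L$, testing a different $1/L$ of the population on each of $L$ days takes $O(W/L)$ tests per day. Fixed pools need $\Omega(W)$ however long one waits.

## V. Numerical results

The table evaluates the leading terms for identical priors with $k=N^\theta$ and no spread, in units of $k\ln N$ tests per day. These are values of the formulas, not simulations. We have not optimized the constant $c$ and make no claim about small populations.

| $\theta$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| One-round threshold [17] | 1.082 | 1.041 | 1.561 | 1.873 |
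| Entropy bound | 1.082 | 0.721 | 0.361 | 0.144 |
| Fixed-pool threshold $T^*$ (delay $N^{o(1)}$) | 0.456 | 0.304 | 0.152 | 0.061 |
| Fixed-pool lower bound (any delay) | 0.271 | 0.180 | 0.090 | 0.036 |

The saving over the best one-round design is a factor of at least 2.37, and it grows without bound as $\theta\to1$.

## VI. Conclusions and open questions

Without spread and at vanishing prevalence, isolation lets unchanged pools find every case with a fraction $6\ln2/\pi^2$ of the entropy bound per day. This fraction is optimal for mean delay $p^{-o(1)}$. The same number of pools is the containment threshold for the slow epidemics of Theorem 3.

Two questions remain open. For $k=N^\theta$ and unrestricted delay, we have shown only that a pool is worth between 2.37 and 4 bits. For a constant transmission rate $b$, new cases refill the pools while old ones are being removed. The lower bound of Theorem 3(ii) still applies there, but we do not know the exact threshold as a function of $b$.

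## Appendix A: Proof of Lemma 1

For a law $\mu$ on the product of the ranges of the $A_j$, with marginals $\mu_j$, put
$$\Phi(\mu)=\sum_jH(\mu_j)-(1+\gamma)H(\mu).$$
Write the law of $\mathbf A$ as a finite mixture $\sum_u\mathbb P(U=u)\,\mu^u$, with positive weights, that minimizes $\sum_u\mathbb P(U=u)\,\Phi(\mu^u)$. A minimizer exists because the graph of $\Phi$ is a compact subset of a finite-dimensional space, so its convex hull is compact.

We have $\Phi(\mu)\ge-\gamma H(\mu)$ for every $\mu$. Comparison with the trivial mixture gives $-\gamma H(\mathbf A\mid U)\le\mathrm{TC}(\mathbf A)-\gamma H(\mathbf A)$. This is the bound on $I(\mathbf A;U)$.

Now let $\mu=\mu^u$, and let $E=E_1\times\dots\times E_m$ have $\mu(E)>0$. Put $\nu=\mu(\cdot\mid E)$. For $0<s<\mu(E)$ we can write $\mu=s\nu+(1-s)\rho_s$, where $\rho_s$ is a law. Minimality gives
$$s\Phi(\nu)+(1-s)\Phi(\rho_s)\ge\Phi(\mu).$$
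As $s\to0$,
$$H(\mu)-sH(\nu)-(1-s)H(\rho_s)=s\,\mathrm{KL}(\nu\|\mu)+(1-s)\,\mathrm{KL}(\rho_s\|\mu)=s\,\mathrm{KL}(\nu\|\mu)+O(s^2),$$
and the same holds for each marginal. Hence
$$\sum_j\mathrm{KL}(\nu_j\|\mu_j)\le(1+\gamma)\,\mathrm{KL}(\nu\|\mu).$$
Finally, $\mathrm{KL}(\nu\|\mu)=-\ln\mu(E)$, and $\mathrm{KL}(\nu_j\|\mu_j)\ge-\ln\mu_j(E_j)$ because $\nu_j$ is supported on $E_j$. ∎

## Appendix B: Proof of Lemma 2

Set $X_0=1$ and $\tau=\max\{j:X_j=1\}$. For $0\le j\le m$, put $a_j=\mathbb P(X_j=1)$ and $z_j=\mathbb P(\tau=j)$. If $X_j=0$, then $Y_{j+1}=Y_j$. If $X_j=1$, then $Y_j=1$, and $Y_{j+1}=0$ exactly when $\tau=j$. The quantity to be bounded is therefore
$$\Sigma=\sum_{j=0}^ma_j\,h(z_j/a_j).$$
Here terms with $a_j=0$ are zero, and so is the term $j=m$, since $z_m=a_m$.

Let $\beta=1/(1+\gamma)$ and $v_j=\prod_{l>j}(1-a_l)^\beta$, so that $0=v_{-1}\le v_0\le\dots\le v_m=1$. The hypothesis says that $\mathbb P(\tau\le j)\le v_j$. Indices with $v_j=0$ have $z_j=0$ and contribute nothing, so we omit them from all sums. For the others, put $x_j=\beta v_j\in(0,1)$ and $f_j=v_j-v_{j-1}$.

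Gibbs' inequality $h(y)\le-y\ln x-(1-y)\ln(1-x)$ gives
$$\Sigma\le\sum_jz_j\ln\frac{1-x_j}{x_j}+\sum_ja_j\ln\frac1{1-x_j}.$$
The law $(z_j)$ stochastically dominates the law $(f_j)$, and $\ln\frac{1-x_j}{x_j}$ is nonincreasing in $j$. Replacing $z_j$ by $f_j$ can therefore only increase the first sum. For the second sum, Bernoulli's inequality gives
$$a_j=1-(v_{j-1}/v_j)^{1+\gamma}\le(1+\gamma)f_j/v_j=f_j/x_j .$$
The function $\ln\frac{1-x}x+\frac1x\ln\frac1{1-x}=h(x)/x$ is decreasing. We conclude that
$$\Sigma\le\sum_jf_j\frac{h(x_j)}{x_j}\le\int_0^1\frac{h(\beta v)}{\beta v}\,dv=(1+\gamma)\int_0^\beta\frac{h(x)}x\,dx\le(1+\gamma)\zeta .\qquad∎$$

## Appendix C: Proof of Theorem 4

Call the communities *couples*. We use the thresholds $Q_i$ only for exposure from other couples, and separate independent coins for transmission within a couple. Fix a small constant $a\in(0,1/10)$ and put $L=\lceil\ln(1/a)/q_1\rceil+1$. Then $bL\to0$ and $L=p^{-o(1)}$.

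The design is the union of two independent parts.

- $G_1$ has $\lceil12k\rceil\Delta$ pools, where $\Delta=\lceil a\ln(1/p)\rceil$. Each person makes $\Delta$ independent uniform draws among them.
- $G_2$ is the design of Theorem 2 for identical priors $5ap$, with accuracy parameter $1/2$ and constant $c$.

For large $N$, the total number of pools is at most an absolute constant times $aT^*$. This is at most $\epsilon T^*$ if $a$ is small.

**The first $L$ days.** Nobody is isolated until the results of day $L$ arrive. Thus $I_1\subseteq\dots\subseteq I_L$ are independent of the design. The following facts hold w.h.p.

1. The set $\mathcal E=\{i:Q_i\le3kL\lambda_2\}$ has $o(k)$ members. By induction on the day, $I_L$ lies within the couples that meet $D\cup\mathcal E$. These contain at most $(2+o(1))k\le3k$ people.
2. At most $(a+o(1))k$ initial cases have a partner outside $I_L$, since $(1-q_1)^{L-1}\le a$. Only $o(k)$ couples lie entirely in $D$.
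3. We have $\max_{2\le j\le L}|I_j\setminus I_{j-1}|=o(k)$. Indeed, outside the couples meeting $\mathcal E$, every new case is the partner of an initial case. The expected number of pairs of initial cases whose coins first succeed on the same day is at most $q_1k^2=o(k^2)$.

Condition on such a trajectory. *Flag* a person if, on some day $j\in\{2,\dots,L\}$, at least half of that person's draws in $G_1$ are pools that turned positive on day $j$.

The set $I_{j-1}$ meets at most a quarter of the pools of $G_1$. By Hoeffding's inequality, a member of $I_j\setminus I_{j-1}$ is flagged with probability at least $1-e^{-\Delta/8}$. By fact 3, at most a fraction $\rho=o(1)$ of the pools turn positive on any day $j\in\{2,\dots,L\}$. So a person outside $I_L$ is flagged with probability at most $L\,2^\Delta\rho^{\Delta/2}=o(p)$. W.h.p., then, all but $o(k)$ members of $I_L\setminus D$ are flagged, and only $o(k)$ people outside $I_L$ are flagged.

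After day $L$, isolate every couple with a flagged member. By facts 1 and 2, at most $(a+o(1))k$ couples meet $I_L$ and escape isolation.

**The remaining days.** Let $F$ be the union of these escaped couples and the couples that contain someone with $Q_i\le ap$. W.h.p., $|F|\le5ak$. Since $F$ is independent of $G_2$, property (4) holds for $G_2$ and $F$ w.h.p.

From day $L+1$, run the DD rule on $G_2$. As long as $I_{L+1},\dots,I_j\subseteq F$, the argument of Theorem 3(i) bounds every exposure from other couples by $\lambda_2(3kL+|F|/c)=o(p)$. Since $F$ is a union of couples, induction gives $I_j\subseteq F$ for all $j>L$. Therefore $Z\le(2+o(1))k+|F|\le3k$. ∎
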